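# Logarithmic Stability and Differentiability for Noncoercive Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much smoothness the solution map of a symmetric noncoercive variational problem inherits from the mere existence of bounded solutions. We show that the $k$-th parameter derivative of the elliptic regularization grows at most like $\log^k(1/\epsilon)$, whereas the coercive theory gives $\epsilon^{-k}$. The asymptotic constant is $\pi^{-k}$, and it is optimal for odd $k$. We deduce that a logarithmic stability estimate makes the solution map $C^k$ in the observation space, under an optimal Dini condition. For the Neumann problem with a degenerate coefficient $a$, the threshold is $|\log a|^k\in L^{2,1}$ in the plane and $|\log a|^k\in L^{d,2}$ in dimension $d\ge3$. Counterexamples with bounded sources show that both thresholds are sharp.

*2020 Mathematics Subject Classification:* 35R30, 35J70, 47A52, 49J53.

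## 1 Introduction

Gradient methods for parameter identification differentiate the solution of a variational problem with respect to a coefficient. If the problem is not coercive, one adds a small coercive term and differentiates the regularized solution instead. We study these derivatives as the added term tends to zero.

Our model is the Neumann problem
$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad a\,\partial_nu=0\ \text{ on }\partial\Omega, \tag{1.1}$$
where $a\ge0$ is not bounded away from zero. Here factoring out the constants does not restore coercivity.

In general, let $B$ be a real Banach space, and let $A\subset B$ be closed and convex with nonempty interior. Let $V$ be a real Hilbert space with norm $\|\cdot\|$, continuously embedded in a Hilbert space $Z$. Let $T:B\times V\times V\to\mathbb R$ be a bounded trilinear form, symmetric in its last two arguments, with $T(a,v,v)\ge0$ for $a\in A$. Given $m\in V^*$, let $\mathcal U(a)$ be the set of solutions of
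$$T(a,u,v)=m(v)\quad\text{for every }v\in V, \tag{1.2}$$
and let $u(a)$ be its element of least norm. We assume throughout that
$$\mathcal U(a)\ne\emptyset\ \text{ for every }a\in A,\qquad M:=\sup_{a\in A}\|u(a)\|<\infty. \tag{H}$$
For $\epsilon>0$, the regularized solution $u_\epsilon(a)$ is defined by
$$T(a,u_\epsilon(a),v)+\epsilon\langle u_\epsilon(a),v\rangle=m(v)\quad\text{for every }v\in V. \tag{1.3}$$

For coercive problems the solution map is smooth, and the estimates of Gockenbach and Khan [6], applied to (1.3), give $D^ku_\epsilon=O(\epsilon^{-k})$. The noncoercive framework is due to Clason, Khan, Sama and Tammer [2]. Their convergence theorems assume that $\mathcal U(A)$ is bounded, which is stronger than the bound in (H).

They use the contingent derivative $D\mathcal U(a,\bar u)(h)$. It consists of the limits of $(u_n-\bar u)/t_n$, where $u_n\in\mathcal U(a+t_nh_n)$, $t_n\downarrow0$ and $h_n\to h$. They show that each of its elements $w$ solves
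$$T(a,w,v)=-T(h,\bar u,v)\quad\text{for every }v\in V. \tag{1.4}$$
They also show that $Du_\epsilon(a)h$ stays bounded if such an element exists and $\|u_\epsilon(a)-\bar u\|=O(\epsilon)$. The existence of contingent derivatives is left open there. These derivatives were later studied for saddle point problems in [8].

For (1.1), the classical alternative is to work in a weighted energy space; see [11]. This does not require (H), and it gives analytic dependence in $L^2$ whenever the energy space embeds into $L^2$. The standard condition for that is $1/a\in L^{d/2}$.

Our main contributions are the following.

(i) If $a\pm h\in A$, then
$$\limsup_{\epsilon\to0}\frac{\|D^ku_\epsilon(a)h^k\|}{\log^k(1/\epsilon)}\le\frac M{\pi^k}.$$
The order is optimal for all $k$, and the constant is optimal for odd $k$. We also characterize boundedness of $Du_\epsilon(a)h$ without a rate assumption.

(ii) We give an optimal condition on the modulus of conditional stability under which $u_\epsilon\to u$ in $C^k$ with values in $Z$. It yields contingent derivatives in $Z$ and convergence of the adjoint gradients.

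(iii) For (1.1) under (H), the solution map is analytic in $L^2$ if any negative power of $a$ is integrable. It is $C^k$ if $|\log a|^k$ belongs to the Lorentz space $L^{2,1}$ when $d=2$, or to $L^{d,2}$ when $d\ge3$. These Lorentz conditions are sharp.

The tools are classical. Complex coefficients are standard in the theory of composites [7] and of parametric equations [3]. Three-circle inequalities were connected with analytic parameter dependence, for a fixed surjective operator, by Domański [5]. Our dyadic summation follows the proof of Bernstein's inverse approximation theorem [4, Chapter 7].

Section 2 treats complex parameters. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively. Section 6 contains concluding remarks.

## 2 The Regularized Solution Map for Complex Parameters

We identify $V^*$ with $V$, write $T(a,u,v)=\langle T_au,v\rangle$, and put $|v|_a=\|T_a^{1/2}v\|$. Spaces are complexified when needed. Since $u_\epsilon(a)=(T_a+\epsilon)^{-1}T_au(a)$, the spectral theorem gives $u_\epsilon(a)\to u(a)$ in $V$ and
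$$\|u_\epsilon(a)\|\le\|u(a)\|,\qquad\|u(a)-u_\epsilon(a)\|\le M,\qquad|u(a)-u_\epsilon(a)|_a\le\tfrac12\sqrt\epsilon\,M. \tag{2.1}$$

We call $h\in B$ *admissible at* $a$ if $-T_a\le T_h\le T_a$. This holds whenever $a\pm h\in A$.

Given $\bar a\in\operatorname{int}A$, fix $r>0$ such that the closed ball of radius $4r$ about $\bar a$ lies in $A$. Let $O$ be the open ball of radius $r$ about $\bar a$. If $\|a-\bar a\|_B\le2r$, then $2(a-\bar a)$ is admissible at $\bar a$, so
$$\tfrac12T_{\bar a}\le T_a\le\tfrac32T_{\bar a}. \tag{2.2}$$
Thus these operators have a common kernel $N$. We have $\mathcal U(a)=u(a)+N$ and $u(a),u_\epsilon(a)\in N^\perp$.

**Lemma 2.1.** *Let $h$ be admissible at $a\in A$, and put $\Delta(\zeta)=\min_{-1\le s\le1}|1+s\zeta|$. Then $u_\epsilon(a+\zeta h):=(T_a+\zeta T_h+\epsilon)^{-1}m$ is holomorphic on $\{\zeta\in\mathbb C:\Delta(\zeta)>0\}$, and*
$$|u_\epsilon(a+\zeta h)|_a^2+\epsilon\|u_\epsilon(a+\zeta h)\|^2\le\frac{\|T_a\|+\epsilon}{\Delta(\zeta)^2}\,\|u_\epsilon(a)\|^2.$$

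*Proof.* Put $P=(T_a+\epsilon)^{1/2}$. The operator $P^{-1}T_hP^{-1}$ is a self-adjoint contraction, and
$$Pu_\epsilon(a+\zeta h)=(I+\zeta P^{-1}T_hP^{-1})^{-1}Pu_\epsilon(a).$$
The spectral theorem gives the claim. ∎

The next lemma is a form of the two-constants theorem.

**Lemma 2.2.** *Let $y$ be holomorphic near the disc $|\zeta|\le\frac12$, with values in a Banach space. Let $p$ be a continuous seminorm and let $\lambda\ge1$. Suppose that $p(y)\le c$ on the real diameter and $p(y)\le ce^\lambda$ on the disc. Then*
$$p(y(\zeta))\le ce^{3\lambda|\zeta|},\qquad p(y^{(k)}(0))\le5\,k!\,(2\lambda)^kc.$$

*Proof.* The function $\log p(y)$ is subharmonic. In either half disc, the harmonic measure of the semicircle is
$$\frac2\pi\Big|\arg\frac{1+2\zeta}{1-2\zeta}\Big|\le\frac4\pi\arctan(2|\zeta|)\le3|\zeta|.$$
This proves the first bound. Cauchy's estimate on $|\zeta|=1/(2\lambda)$ gives the second. ∎

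We can now remove the rate assumption in [2].

**Proposition 2.3.** *Let $h$ be admissible at $a\in A$, and let $\bar u=u(a)$. If (1.4) is solvable, then $Du_\epsilon(a)h$ converges in $V$ to its solution of least norm. Otherwise $\|Du_\epsilon(a)h\|\to\infty$.*

*Proof.* We have
$$Du_\epsilon(a)h=-(T_a+\epsilon)^{-1}T_h\bar u+(T_a+\epsilon)^{-1}T_h(\bar u-u_\epsilon(a)).$$
By the spectral theorem, the first term behaves as asserted. Admissibility gives $|\langle T_hv,v'\rangle|\le|v|_a|v'|_a$. Hence the second term has norm at most
$$\frac{|\bar u-u_\epsilon(a)|_a}{2\sqrt\epsilon}=\tfrac12\big\|(\epsilon T_a)^{1/2}(T_a+\epsilon)^{-1}\bar u\big\|,$$
which tends to zero by dominated convergence. ∎

**Remark 2.4.** Suppose only that (1.2) is solvable for every $a\in A$. Then $\|u(a)\|=\sup_\epsilon\|u_\epsilon(a)\|$ is finite and lower semicontinuous. By Baire's theorem, (H) holds on a ball around each point of a dense open subset of $\operatorname{int}A$. Our positive results apply on these balls.

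## 3 Logarithmic Growth of the Regularized Derivatives

### 3.1 The upper bound

**Theorem 3.1.** *Let $a\pm h\in A$, and put $M_h=\sup_{|t|\le1}\|u(a+th)\|$. For all $k\ge1$ and $\epsilon>0$,*
$$\|D^ku_\epsilon(a)h^k\|\le5\,k!\,M_h\big(2+\log(1+\|T_a\|/\epsilon)\big)^k. \tag{3.1}$$
*Moreover,*
$$\limsup_{\epsilon\to0}\frac{\|D^ku_\epsilon(a)h^k\|}{\log^k(1/\epsilon)}\le\frac{M_h}{\pi^k}. \tag{3.2}$$

*Proof.* By (2.1), $\|u_\epsilon(a+\zeta h)\|\le M_h$ for $\zeta\in[-1,1]$. By Lemma 2.1, this norm is at most $2M_h(1+\|T_a\|/\epsilon)^{1/2}$ for $|\zeta|\le\frac12$. Lemma 2.2 gives (3.1).

For (3.2), let $\tau=x+iy$ with $|y|<\pi/2$. For $-1\le s\le1$ we have $\operatorname{Re}(\cosh\tau+s\sinh\tau)\ge e^{-|x|}\cos y$. Hence $\Delta(\tanh\tau)\ge e^{-2|x|}\cos y$.

Fix $0<b<\pi/2$ and let $\epsilon\le1$. The function $e^{-\tau^2}u_\epsilon(a+\tanh(\tau)h)$ is bounded by $M_h$ on the real axis and by $C_bM_h\epsilon^{-1/2}$ on $|y|\le b$. The three-lines theorem yields
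$$\|u_\epsilon(a+\tanh(\tau)h)\|\le M_h\,|e^{\tau^2}|\,(C_b\epsilon^{-1/2})^{|y|/b},\qquad|y|\le b. \tag{3.3}$$

Take any $\epsilon_n\to0$ and any unit vectors $v_n$. Put $L_n=\log(1/\epsilon_n)$ and
$$G_n(w)=\big\langle u_{\epsilon_n}(a+L_n^{-1}wh),v_n\big\rangle.$$
By (3.3) and Montel's theorem, a subsequence converges locally uniformly to an entire function $G$. Letting $b\uparrow\pi/2$ in the resulting bound, we obtain $|G(w)|\le M_he^{|\operatorname{Im}w|/\pi}$.

Bernstein's inequality [1, Chapter 11] states that $\sup_{\mathbb R}|G^{(k)}|\le c^k\sup_{\mathbb R}|G|$ for entire functions of exponential type $c$. Thus $|G^{(k)}(0)|\le M_h\pi^{-k}$. Since $G_n^{(k)}(0)=L_n^{-k}\langle D^ku_{\epsilon_n}(a)h^k,v_n\rangle$, this proves (3.2). ∎

### 3.2 Optimality

Let $\mathcal E$ be the class of entire functions $\psi$ that are real on $\mathbb R$ and satisfy $|\psi(w)|\le e^{|\operatorname{Im}w|}$. All our examples use the following instance of Stieltjes inversion.

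**Lemma 3.2.** *For $\psi\in\mathcal E$ and $\xi\ge1$, there is a real Lipschitz function $F$ on $[-1,1]$ with $F(\pm1)=0$ and $|F'|\le C\xi e^{\pi\xi/2}$ such that*
$$R(t):=\int_{-1}^1\frac{F(x)}{1+tx}\,dx=\psi(\xi\tau)\,e^{-\tau^2}\cosh\tau,\qquad t=\tanh\tau. \tag{3.4}$$
*The constant $C$ is absolute. In particular, $|R(t)|\le|\psi(\xi\tau)|$ for real $\tau$.*

*Proof.* Put $\varphi(w)=\psi(\xi w)e^{-w^2}$. Integrating $\varphi(w)/\sinh(w-\tau)$ around the strip $|\operatorname{Im}w|\le\pi/2$ gives
$$\varphi(\tau)=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}\varphi(s+i\pi/2)}{\cosh(s-\tau)}\,ds.$$
Define $F(-\tanh s)=\pi^{-1}\cosh s\,\operatorname{Re}\varphi(s+i\pi/2)$. The substitution $x=-\tanh s$ gives (3.4).

At $s+i\pi/2$ we have $|\varphi|+|\varphi'|\le C\xi e^{\pi\xi/2}(1+|s|)e^{-s^2}$, which gives the properties of $F$. Finally, $\cosh\tau\le e^{\tau^2}$ for real $\tau$. ∎

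We now build a **model problem**. Fix $q\ge2$ and put $\xi_n=q^n$ for $n\ge1$. Choose $\psi_n\in\mathcal E$ with $\sup_{\tau\in\mathbb R}\sum_n\psi_n(\xi_n\tau)^2<\infty$. Let $F_n,R_n$ be given by Lemma 3.2, and put $\eta_n=\xi_n^{-2}e^{-\pi\xi_n/2}$.

Let $V$ be the Hilbert space of sequences $v=(v_n)$ in $L^2(-1,1)$ with
$$\|v\|^2=\sum_n\Big[\Big(\int v_n\Big)^2+\eta_n^2\int v_n^2\Big]<\infty.$$
For $a=(a_0,a_1)\in B=\mathbb R^2$, set
$$T(a,u,v)=\sum_n\eta_n^2\int(a_0+a_1x)u_nv_n,\qquad m(v)=\sum_n\eta_n^2\int F_nv_n.$$
Take $A=\{\frac12\le a_0\le2,\ |a_1|\le a_0\}$, $\bar a=(1,0)$ and $h=(0,1)$. The unique solution has components $F_n/(a_0+a_1x)$. Since $|F_n(x)|\le\|F_n'\|_\infty(1-|x|)$, we have
$$\sup_{|t|\le1}\|u(\bar a+th)\|^2\le\sup_{\tau\in\mathbb R}\sum_n\psi_n(\xi_n\tau)^2+Cq^{-2}. \tag{3.5}$$
By homogeneity, (H) holds.

We shall often use the function
$$\Psi_k(w)=\frac{\sin^{2k}(w/(2k))}{(w/(2k))^k}.$$
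It belongs to $\mathcal E$, satisfies $|\Psi_k(x)|\le C\min\{|x|^k,|x|^{-k}\}$ on $\mathbb R$, and has $\Psi_k^{(k)}(0)>0$.

**Theorem 3.3.** *For every $k$, there is a uniquely solvable problem satisfying (H) for which the left side of (3.2) is positive. For odd $k$, the constant $\pi^{-k}$ cannot be decreased.*

*Proof.* Use the model problem with $\psi_n=\psi$ for all $n$. The $n$-th component $v_n$ of $u_\epsilon(\bar a+th)$ satisfies
$$(1+\epsilon+tx)v_n+\epsilon\eta_n^{-2}\int v_n=F_n.$$
Therefore
$$y_n(t):=\int v_n=\frac{(1+\epsilon)^{-1}R_n(t/(1+\epsilon))}{1+\epsilon\eta_n^{-2}\int_{-1}^1(1+\epsilon+tx)^{-1}dx}.$$
Choose $\epsilon=\epsilon_n=\eta_n^2/\xi_n$. Then $\log(1/\epsilon_n)\sim\pi\xi_n$, and $y_n(w/\xi_n)\to\psi(w)$ locally uniformly in $\mathbb C$. The functional $v\mapsto\int v_n$ has norm at most one. So the left side of (3.2) is at least $|\psi^{(k)}(0)|\pi^{-k}$. Taking $\psi=\Psi_k$ proves the first claim.

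For the second, take $\psi(w)=\sin((1-\delta)w)\sin(\delta w)/(\delta w)$ with $0<\delta<1$. For odd $k$, we have $|\psi^{(k)}(0)|\to1$ as $\delta\to0$. On the real axis, $|\psi(x)|\le\min\{1,|x|,1/(\delta|x|)\}$. At most one $n$ satisfies $q^{-1/2}<q^n|\tau|\le q^{1/2}$. Thus (3.5) gives $M_h^2\le1+C/(\delta^2q)$. Choose first $\delta$ small and then $q$ large. ∎

**Remark 3.4.** Contingent derivatives in $V$ can fail to exist everywhere. Take $q=2$ and $\psi_n=n^{-1}\sin$. Since $\max\{|\cos\theta|,|\cos2\theta|\}\ge\frac12$, the sequence $R_n'(t)$ is unbounded for every $|t|<1$. A solution $w$ of (1.4) at $\bar a+th$ would satisfy $\int w_n=R_n'(t)$, which is impossible in $V$. By homogeneity, the contingent derivative is empty at every $a\in\operatorname{int}A$, in every direction not parallel to $a$.

## 4 Differentiability in the Observation Space

Fix $\bar a\in\operatorname{int}A$, and let $r,O,N$ be as in Section 2. We measure conditional stability by
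$$\sigma(\lambda)=\sup\{\|v\|_Z:\ v\in N^\perp,\ \|v\|\le1,\ |v|_{\bar a}\le e^{-\lambda}\}.$$
Logarithmic stability of order $s$ means $\sigma(\lambda)=O(\lambda^{-s})$. Hölder stability means that $\sigma$ decays exponentially.

**Theorem 4.1.** *If $k\ge1$ and*
$$\int_1^\infty\lambda^{k-1}\sigma(\lambda)\,d\lambda<\infty, \tag{4.1}$$
*then $u\in C^k(O;Z)$, and for $\epsilon\le e^{-2}$,*
$$\|u-u_\epsilon\|_{C^k(O;Z)}\le C\int_{\frac14\log(1/\epsilon)}^\infty\lambda^{k-1}\big(\sigma(\lambda)+e^{-\lambda}\big)\,d\lambda.$$
*If $\sigma$ decays exponentially, then $u$ is real analytic near $\bar a$ with values in $Z$.*

*Proof.* Put $\bar\sigma(\lambda)=\sigma(\lambda)+e^{-\lambda}$. Let $a\in O$, $\|h\|_B\le r$ and $\epsilon=e^{-2\lambda}$ with $\lambda\ge1$. Consider
$$y(\zeta)=(u_\epsilon-u_{\epsilon^2})(a+\zeta h),\qquad|\zeta|\le\tfrac12.$$
By (2.1) and (2.2), $\|y\|_Z\le2M\sigma(\lambda)$ on the real diameter. By Lemma 2.1, $\|y\|_Z\le Ce^{2\lambda}\le C\bar\sigma(\lambda)e^{3\lambda}$ on the disc. Lemma 2.2 gives
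$$\|y(\zeta)\|_Z\le C\bar\sigma(\lambda)e^{9\lambda|\zeta|},\qquad\|y^{(j)}(0)\|_Z\le C_j\lambda^j\bar\sigma(\lambda). \tag{4.2}$$
By polarization and the monotonicity of $\bar\sigma$,
$$\|u_\epsilon-u_{\epsilon^2}\|_{C^k(O;Z)}\le C\lambda^k\bar\sigma(\lambda)\le C\int_{\lambda/2}^\lambda s^{k-1}\bar\sigma(s)\,ds.$$
Summation over $\epsilon,\epsilon^2,\epsilon^4,\dots$ proves the first assertion.

Now suppose that $\bar\sigma(\lambda)\le Ce^{-\theta\lambda}$ with $\theta>0$. By (4.2), the same series converges uniformly for complex $|\zeta|\le\theta/18$ and $\|h\|_B\le r$. Cauchy's estimates then show that the Taylor series of $u$ at $\bar a$ converges uniformly to $u$ on a smaller ball. ∎

**Remark 4.2.** Convergence in $C^1(O;Z)$ has two consequences for the inverse problem. First, since $\mathcal U(a)=u(a)+N$, the contingent derivative taken in the norm of $Z$ is
$$D\mathcal U(a,\bar u)(h)=Du(a)h+\overline N^{\,Z},\qquad a\in O,\quad\bar u\in\mathcal U(a).$$
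Second, the output least-squares functionals $\frac12\|u_\epsilon(a)-z\|_Z^2$ converge to $\frac12\|u(a)-z\|_Z^2$ in $C^1(O)$. Hence their gradients, as computed by the adjoint method of [2, Section 4], converge uniformly. Limits in $O$ of their stationary points are stationary. No bound on the adjoint states is needed.

For the converse results we use two elementary facts. A divergent series with nonnegative terms still diverges when its terms are truncated at $1$. Also, if $b_n\downarrow0$, $\kappa>1$ and $0<\theta\le1$, then
$$\sum_n\kappa^nb_n^\theta=\infty\quad\Longrightarrow\quad\sum_n\kappa^n(b_n-b_{n+1})^\theta=\infty, \tag{4.3}$$
because $b_n^\theta\le\sum_{j\ge n}(b_j-b_{j+1})^\theta$.

**Lemma 4.3.** *Let $R_n$ correspond to $\psi=\Psi_k$ and $\xi=2^n$. Suppose that $0\le s_n\le C2^{-nk}$ and $\sum2^{nk}s_n=\infty$. Then $\Sigma=\sum s_nR_n$ satisfies $\Sigma(0)=0$ and $\Sigma(t)/t^k\to\infty$ as $t\downarrow0$. It is not $k$ times differentiable at $0$.*

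*Proof.* We have $R_n(t)\ge0$ for $t>0$, and $R_n(t)/t^k\to(2^n/(2k))^k$. Fatou's lemma gives the limit. On the other hand,
$$\Sigma(t)\le C\sum_n\min\{t^k,2^{-nk}\}=O(t^k\log(1/t)).$$
A Taylor expansion of order $k$ would therefore force $\Sigma(t)=O(t^k)$, a contradiction. ∎

**Theorem 4.4.** *Let $\sigma_0>0$ be nonincreasing on $[1,\infty)$ and violate (4.1). There is a problem satisfying (H), with $\sigma(\lambda)\le\sigma_0(\lambda)+Ce^{-\lambda/2}$, whose solution map is not $k$ times differentiable at $\bar a$ with values in $Z$.*

*Proof.* Use the model problem with $q=2$ and $\psi_n=\Psi_k$. Put
$$b_n=\min\{\sigma_0(8\xi_n),2^{-nk}\},\qquad s_n=b_n-b_{n+1},\qquad\Gamma v=\sum_ns_n\int v_n.$$
Let $Z$ be the completion of $V$ in the norm $(|\Gamma v|^2+|v|_{\bar a}^2)^{1/2}$.

Suppose that $\|v\|\le1$ and $|v|_{\bar a}\le e^{-\lambda}$. The terms with $8\xi_n\ge\lambda$ contribute at most $\sigma_0(\lambda)$ to $|\Gamma v|$. For the other terms, $\eta_n^{-1}\le e^{4\xi_n}\le e^{\lambda/2}$, so $|\int v_n|\le\sqrt2e^{-\lambda/2}$. This proves the bound on $\sigma$.

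By (4.3), Lemma 4.3 applies to $\Gamma u(\bar a+th)=\sum s_nR_n(t)$. ∎

## 5 The Degenerate Neumann Problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain. We take
$$V=H^1(\Omega),\qquad Z=L^2(\Omega),\qquad T(a,u,v)=\int_\Omega a\nabla u\cdot\nabla v.$$
The space $B$ is any Banach space continuously embedded in $L^\infty(\Omega)$, and $A$ consists of nonnegative functions. For example, $B$ may be finite dimensional, or it may be the space $\bar aL^\infty$ of relative perturbations of a weight $\bar a$.

Put $\mu_{\bar a}(\lambda)=|\{\bar a<e^{-\lambda}\}|$. For nonincreasing $\mu$, define
$$I_k(\mu)=\int_1^\infty\big(\lambda^k\mu(\lambda)^{1/d}\big)^\nu\,\frac{d\lambda}\lambda,\qquad\nu=\begin{cases}1,&d=2,\\2,&d\ge3.\end{cases}$$
The condition $I_k(\mu_{\bar a})<\infty$ says that $|\log\bar a|^k\in L^{d,\nu}(\Omega)$.

### 5.1 A sufficient condition

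**Theorem 5.1.** *Assume (H), and let $\bar a\in\operatorname{int}A$. If $I_k(\mu_{\bar a})<\infty$, then $u_\epsilon\to u$ in $C^k(O;L^2(\Omega))$. If $\bar a^{-\theta}\in L^1(\Omega)$ for some $\theta>0$, then $u$ is real analytic near $\bar a$ with values in $L^2(\Omega)$.*

*Proof.* Either condition gives $\bar a>0$ almost everywhere. So $N^\perp$ consists of the functions of mean zero. For these we have the Sobolev–Poincaré inequality $\|v\|_{L^2}\le C\|\nabla v\|_{L^{2d/(d+2)}}$. Splitting $\Omega$ at the level $\bar a=e^{-\lambda}$ and using Hölder's inequality, we get
$$\sigma(\lambda)\le C\big(\mu_{\bar a}(\lambda)^{1/d}+e^{-\lambda/2}\big).$$
Theorem 4.1 now gives the assertion on analyticity, and the first assertion when $d=2$.

Let $d\ge3$. We use the Lorentz form of the same inequality [9, 10]:
$$\|v\|_{L^2}^2\le C\int_0^{|\Omega|}s^{2/d}\,\big(|\nabla v|^*(s)\big)^2\,ds,\qquad v\in N^\perp, \tag{5.1}$$
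where $*$ denotes the decreasing rearrangement. Put $\Lambda=\max\{1,\log(1/\bar a)\}$. For $\lambda\ge1$, the seminorm $p_\lambda(v)=\|\nabla v\|_{L^2(\{\Lambda\le\lambda\})}$ satisfies
$$p_\lambda(v)\le\min\{\|v\|,\ e^{\lambda/2}|v|_{\bar a}\}.$$

Let $a\in O$, $\|h\|_B\le r$ and $\epsilon'<\epsilon\le e^{-2}$. Put $y(\zeta)=(u_\epsilon-u_{\epsilon'})(a+\zeta h)$ and $v=y^{(j)}(0)$, where $0\le j\le k$. Lemma 2.1 gives $|y|_{\bar a}\le C$ on $|\zeta|\le\frac12$. On the real diameter, (2.1) gives $\|y\|\le C$ and $|y|_{\bar a}\le C\sqrt\epsilon$. Applying Lemma 2.2 to $p_\lambda$ and to $|\cdot|_{\bar a}$, we obtain
$$p_\lambda(v)\le C\min\{\lambda^k,\ e^{\lambda/2}\epsilon^{1/4}\}.$$

Since $|\{\Lambda>\Lambda^*(s)\}|\le s$, Chebyshev's inequality gives $|\nabla v|^*(2s)\le s^{-1/2}p_{\Lambda^*(s)}(v)$. By (5.1),
$$\|v\|_{L^2}^2\le C\int_0^{|\Omega|}s^{2/d-1}\min\{\Lambda^*(s)^{2k},\ e^{\Lambda^*(s)}\epsilon^{1/2}\}\,ds.$$
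The function $s^{2/d-1}\Lambda^*(s)^{2k}$ is integrable because $I_k(\mu_{\bar a})<\infty$. Hence the right side tends to zero with $\epsilon$, uniformly in $a,h,\epsilon'$. By polarization, $u_\epsilon$ is Cauchy in $C^k(O;L^2)$. ∎

For example, the theorem applies to $\bar a(x)=\exp(-|x|^{-\gamma})$ whenever $0<\gamma<1/k$.

### 5.2 Sharpness of the condition

We first realize the function $R$ of Lemma 3.2 as the voltage across an almost insulating shell. A thin wire crosses the shell and carries many small sources in series.

For $D=\{\ell<|x|_\infty<\ell+w\}$, let $X(D)$ consist of the functions in $H^1(D)$ that vanish on the outer boundary and are constant on the inner boundary. We denote this constant by $[v]$. We extend such functions by $0$ outside the shell and by $[v]$ inside.

**Lemma 5.2.** *Let $\xi,F,R$ be as in Lemma 3.2. Suppose that $w\le\ell\le e^\xi w$, and put $\alpha=w|D|^{-1/2}$. There are $\hat a,\hat h,\hat f\in L^\infty(D)$ and $\Phi\in L^2(D)^d$ with*
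$$e^{-5d\xi}\le\hat a\le1,\qquad|\hat h|\le\hat a,\qquad\|\Phi\|_{L^2}\le C,\qquad|\hat f|\le C\alpha w^{-2}e^{6\xi},$$
*such that $\int_D\Phi\cdot\nabla\varphi=\int_D\hat f\varphi$ for all $\varphi\in H^1(D)$, and the following holds. For $|t|\le\frac12$, the solution $v\in X(D)$ of*
$$\int_D\big((\hat a+t\hat h)\nabla v-\Phi\big)\cdot\nabla\varphi=0\quad\text{for every }\varphi\in X(D) \tag{5.2}$$
*satisfies*
$$\|\nabla v\|_{L^2}\le C\big(|R(t)|+e^{-\xi/4}\big),\qquad|[v]-\alpha R(t)|\le C\alpha e^{-\xi}. \tag{5.3}$$
*The constants depend only on $d$.*

*Proof.* Put $\eta=e^{-5d\xi}$ and $b=w/\lceil e^{4\xi}\rceil$. The wire and its neighborhood in $D$ are
$$W=(-\ell-w,-\ell)\times(0,b)^{d-1},\qquad W'=(-\ell-w,-\ell)\times(-b,2b)^{d-1}.$$
They satisfy $|W'|\le Ce^{-4\xi}|D|$ and $|D|\le Ce^{5(d-1)\xi}|W|$.

Divide $(-\ell-w,-\ell)$ into intervals of length $b$. Let $s(x_1)$ increase linearly from $-1$ to $1$ on each of them. On $W$ set
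$$\hat a=1,\qquad\hat h=s(x_1),\qquad\Phi=\frac{2\alpha}wF(s(x_1))e_1,\qquad\hat f=-\frac{4\alpha}{wb}F'(s(x_1)).$$
On $D\setminus W$ set $\hat a=\eta$, and let $\hat h,\Phi,\hat f$ vanish. The stated bounds follow from Lemma 3.2. The identity relating $\Phi$ and $\hat f$ follows by integration by parts, since $F(\pm1)=0$.

Define $U$ on $[-\ell-w,-\ell]$ by
$$U'(x_1)=\frac\alpha w\Big(\frac{2F(s(x_1))}{1+ts(x_1)}-R(t)\Big),\qquad U(-\ell)=0,$$
and extend it by zero. By (3.4), $U$ vanishes at all division points, so $|U|\le b\|U'\|_\infty$. Let $\chi(x_2,\dots,x_d)$ be a cutoff equal to $1$ on $(0,b)^{d-1}$ and supported in $(-b,2b)^{d-1}$, with $|\nabla\chi|\le C/b$. Put
$$\tilde v=\alpha R(t)\frac{\ell+w-|x|_\infty}w+U\chi\in X(D).$$
Then $[\tilde v]=\alpha R(t)$, and $(\hat a+t\hat h)\nabla\tilde v=\Phi$ on $W$. Moreover,
$$\|\nabla\tilde v\|_{L^2}\le|R(t)|+C\xi e^{\pi\xi/2}(|W'|/|D|)^{1/2}\le|R(t)|+Ce^{-\xi/4}.$$

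Testing (5.2) with $v-\tilde v$ gives
$$\int_D(\hat a+t\hat h)|\nabla(v-\tilde v)|^2\le\eta\|\nabla\tilde v\|_{L^2}^2.$$
Since $\hat a+t\hat h\ge\eta$ on $D$, the first estimate in (5.3) follows. Since $\hat a+t\hat h\ge\frac12$ on $W$, we also get
$$|[v-\tilde v]|=\frac w{|W|}\Big|\int_W\partial_1(v-\tilde v)\Big|\le C\alpha\Big(\frac{\eta|D|}{|W|}\Big)^{1/2}\le C\alpha e^{-\xi}.\qquad∎$$

**Theorem 5.3.** *Let $\mu:[1,\infty)\to(0,\infty)$ be nonincreasing, with $\mu(\lambda)\ge\lambda^{-p}$ for some $p$ and all large $\lambda$. Suppose that $I_k(\mu)=\infty$. Then there are $\bar a,h,f\in L^\infty(\Omega)$ and $z\in L^2(\Omega)$ with the following properties.*

(i) *We have $0<\bar a\le1$, $|h|\le\bar a$ and $\mu_{\bar a}\le\mu$.*

(ii) *For $|t|\le\frac12$, problem (1.1) with $a=\bar a+th$ has a unique solution $u_t\in H^1(\Omega)$ of mean zero. These solutions are bounded in $H^1(\Omega)$.*

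(iii) *The function $t\mapsto\int_\Omega u_tz$ is not $k$ times differentiable at $0$.*

*In particular, (H) holds for $B=\operatorname{span}\{\bar a,h\}$ and $A=\{a_0\bar a+a_1h:\frac12\le a_0\le2,\ |a_1|\le a_0/2\}$. If $k=1$, then $D\mathcal U(\bar a,u_0)(h)$ is empty, even when taken in $L^2(\Omega)$.*

*Proof.* **Step 1: the coefficient.** We may assume that $[-2r_*,2r_*]^d\subset\Omega$ for some $r_*>0$. Put $r_\infty=r_*$ if $d=2$, and $r_\infty=0$ if $d\ge3$. Let
$$\xi_n=2^n,\qquad\beta_n=e^{-(5d+8)\xi_n},\qquad K=10d+8.$$
Choose $p'\ge kd$ such that $2^{-p'n}\le\mu(K\xi_n)$ for large $n$. For $n\ge n_0$, where $n_0$ will be large, define
$$\mu_n=\tfrac12\min\{\mu(K\xi_n),2^{-nkd}\}+\tfrac12\,2^{-p'n},\qquad(2r_n)^d=(2r_\infty)^d+\mu_n.$$
Then $\mu_n\le\min\{\mu(K\xi_n),2^{-nkd}\}$, and
$$\sum_n\big(2^{nk}\mu_n^{1/d}\big)^\nu=\infty. \tag{5.4}$$

Put $w_n=(r_n-r_{n+1})/2$, so that $w_n\ge c2^{-p'n}$. The insulating and conducting shells are
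$$D_n=\{r_n-w_n<|x|_\infty<r_n\},\qquad G_n=\{r_{n+1}\le|x|_\infty\le r_n-w_n\}.$$
Let $G_{n_0-1}=\{x\in\Omega:|x|_\infty\ge r_{n_0}\}$ be the exterior. Let $G_\infty=\{|x|_\infty<r_\infty\}$ be the core, which is empty for $d\ge3$.

Apply Lemma 5.2 to $D_n$ with $\psi=\Psi_k$ and $\xi=\xi_n$. Denote the resulting objects by $\alpha_n,\hat a_n,\hat h_n,\hat f_n,\Phi_n,v_n$. Define
$$(\bar a,h,f)=\beta_n(\hat a_n,\hat h_n,\hat f_n)\ \text{ on }D_n,\qquad(\bar a,h,f)=(1,0,0)\ \text{ elsewhere}.$$
The quantities $\alpha_n^{\pm1}$ and $w_n^{-1}$ grow at most polynomially in $\xi_n$, so $f$ is bounded. We have $\bar a\ge e^{-K\xi_n}$ on $D_n$ and $\sum_{j\ge n}|D_j|\le\mu_n\le\mu(K\xi_n)$. This proves (i).

**Step 2: solvability in $H^1$.** First retain only the shells $D_n$ with $n\le n_1$. In this truncated problem, $G_{n_1}$ denotes the whole cube inside $D_{n_1}$, and the coefficient there is $1$. The problem is uniformly elliptic and its source has mean zero. Write its solution of mean zero as $\sum_{n\le n_1}v_n+e$.

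Put $c_n=\hat a_n+t\hat h_n$ and $j_n=c_n\nabla v_n-\Phi_n$. Then $\|j_n\|_{L^2}\le C$, and
$$\sum_n\int_{G_n}\nabla e\cdot\nabla\varphi+\sum_n\beta_n\int_{D_n}(c_n\nabla e+j_n)\cdot\nabla\varphi=0\quad\text{for every }\varphi\in H^1(\Omega). \tag{5.5}$$
Let $\gamma_n=\|\nabla e\|_{L^2(G_n)}$, $\delta_n=\|\nabla e\|_{L^2(D_n)}$ and $\delta=\max_n\delta_n$. The constants in this step do not depend on $n,n_0,n_1,t$.

A piecewise affine change of the variable $|x|_\infty$ maps $G_n$ and its neighboring shells to one of finitely many fixed configurations. Its bi-Lipschitz constant is polynomially bounded in $\xi_n$. The extension and Poincaré constants of these sets are therefore polynomially bounded too.

Consequently, for large $n_0$, there is $E_n\in H^1(\Omega)$ with the following properties. On $G_n$ it equals $e$ minus the mean of $e$ over $G_n$. It vanishes outside $G_n$ and the adjacent insulating shells. It satisfies $\|\nabla E_n\|_{L^2}\le e^{\xi_n}\gamma_n$. Testing (5.5) with $E_n$ gives
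$$\gamma_n\le Ce^{\xi_n}\beta_n(1+\delta),\qquad n_0-1\le n\le n_1. \tag{5.6}$$

The function $e-E_{n-1}-E_n$ is constant on $G_{n-1}$ and on $G_n$. After subtraction of a constant, its restriction to $D_n$ thus defines an element $\varphi\in X(D_n)$. We test (5.5) with this $\varphi$. The term containing $j_n$ vanishes by (5.2), and so
$$\int_{D_n}c_n|\nabla e|^2\le\int_{D_n}c_n|\nabla(E_{n-1}+E_n)|^2.$$
Using (5.6) and $\xi_{n-1}=\xi_n/2$, we find
$$\delta_n\le Ce^{5d\xi_n/2}\big(e^{\xi_{n-1}}\gamma_{n-1}+e^{\xi_n}\gamma_n\big)\le Ce^{-3\xi_n}(1+\delta).$$
We fix $n_0$ so large that this forces $\delta\le1$.

These bounds and (5.3) show that the truncated solutions are bounded in $H^1$, uniformly in $n_1$ and $t$. Their coefficients and sources converge boundedly almost everywhere. Hence a weak limit solves (1.1). It has the form $u_t=\sum_nv_n+e$, where
$$\|\nabla e\|_{L^2(G_{n-1}\cup D_n\cup G_n)}\le Ce^{-3\xi_n},\qquad\nabla e=0\ \text{ on }G_\infty. \tag{5.7}$$
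Uniqueness follows from $\bar a>0$. This proves (ii).

**Step 3: the voltage across each shell.** Write $\varphi_G$ for the mean of $\varphi$ over $G$, and put $P_n\varphi=\varphi_{G_n}-\varphi_{G_{n-1}}$. By (5.3), (5.7) and Poincaré's inequality,
$$P_nu_t=\alpha_n\big(R_n(t)+\omega_n(t)\big),\qquad|\omega_n(t)|\le Ce^{-\xi_n}\quad\text{for }|t|\le\tfrac12.$$
Poincaré's inequality also gives $|P_n\varphi|\le C\alpha_ne^{K\xi_n}|\varphi|_{\bar a}$.

The direction $h$ is admissible at $\bar a$. By Lemma 2.1, we may apply Vitali's theorem to $P_nu_\epsilon(\bar a+\zeta h)$ as $\epsilon\to0$. It follows that $\omega_n$ extends holomorphically to $|\zeta|<1$, with $|\omega_n|\le Ce^{K\xi_n}$ on $|\zeta|\le\frac12$. Lemma 2.2 now gives
$$|\omega_n(\zeta)|\le Ce^{-\xi_n/2}\quad\text{for }|\zeta|\le1/(6K+6). \tag{5.8}$$

**Step 4: the observation.** Put $Y_n=\bigcup_{n\le j\le\infty}G_j$. We have $|Y_n|\asymp r_n^d$ and $\alpha_n^2\asymp w_nr_n^{1-d}$. In every dimension it follows that
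$$\alpha_n^2|Y_n|\asymp r_n^2-r_{n+1}^2=\tfrac14\big(\mu_n^{2/d}-\mu_{n+1}^{2/d}\big)\le4^{-nk}. \tag{5.9}$$

We claim that $\Xi=\sum_n2^{nk}\alpha_n\mathbf 1_{Y_n}$ is not in $L^2$. If $d\ge3$, then (5.4), (5.9) and (4.3) with $\theta=1$ give
$$\|\Xi\|_{L^2}^2\ge\sum_n4^{nk}\alpha_n^2|Y_n|=\infty.$$
If $d=2$, then $\alpha_n\asymp(\mu_n-\mu_{n+1})^{1/2}$. Now (5.4) and (4.3) with $\theta=\frac12$ give $\Xi=\infty$ on the core. This proves the claim.

Choose $z_0\ge0$ in $L^2(\Omega)$ with $\int\Xi z_0=\infty$, and put $s_n=\alpha_n\int_{Y_n}z_0$. Then $\sum2^{nk}s_n=\infty$, and $s_n\le C2^{-nk}$ by (5.9). Define $z\in L^2(\Omega)$ by
$$\int_\Omega\varphi z=\sum_{n_0\le j\le\infty}\big(\varphi_{G_j}-\varphi_{G_{n_0-1}}\big)\int_{G_j}z_0,$$
omitting $j=\infty$ when $d\ge3$. Note that $z$ has mean zero.

When $d=2$, the function $u_t$ is constant on the core, so $(u_t)_{G_n}\to(u_t)_{G_\infty}$ by continuity of traces. In both cases, telescoping therefore gives
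$$\int_\Omega u_tz=\sum_ns_nR_n(t)+\sum_ns_n\omega_n(t).$$
The last sum is analytic near $0$ by (5.8). Lemma 4.3 proves (iii).

Finally, let $k=1$. Then $t^{-1}\int(u_t-u_0)z\to\infty$ as $t\downarrow0$. If $h_i\to h$ in $B$ and $t_i\downarrow0$, we can write $\bar a+t_ih_i=(1+o(t_i))(\bar a+t_i'h)$ with $t_i'/t_i\to1$. By homogeneity, the corresponding difference quotients of $\mathcal U$ are unbounded when tested with $z$. So the contingent derivative is empty. ∎

## 6 Concluding Remarks

Positivity and bounded solvability limit the growth of the regularized derivatives to powers of $\log(1/\epsilon)$. For this reason, logarithmic stability suffices for differentiating the output least-squares functional, even though contingent derivatives in $V$ need not exist.

Two questions remain open. The examples of Theorem 5.3 satisfy (H) on a two-dimensional family of coefficients. We do not know whether the threshold improves when (H) holds on a full ball of $\bar aL^\infty$. Also, our arguments need admissible directions, so they do not cover perturbations at the boundary of $A$ that change the kernel.
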